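\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\baselineskip 0.21in

\title{\textbf{The Restricted Eigenvalue in the Stability of Dantzig Selector and LASSO: Improved Bounds and a Conditional Computational Barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} Suppose that a $k$-sparse vector is observed in Gaussian noise of level $\sigma$ through an $m\times n$ matrix whose columns have length at most one and which satisfies the strong restricted eigenvalue condition of order $K\geq 64k$ with constant $\gamma.$ Up to logarithms, the standard error bound for Dantzig selector (DS) and LASSO is $\sigma\sqrt{k}/\gamma^2,$ whereas exhaustive search achieves $\sigma\sqrt{k}/\gamma.$ We study how much of this gap an efficient method can close. For every such matrix we construct, in polynomial time, a general DS and a general LASSO that lose a factor of at most $1+\min\{1/\gamma,\sqrt{m/K}\}$ against exhaustive search, up to constants and logarithms. A linear program with $n^{O(\lceil k^2/K\rceil)}$ constraints removes this factor. Assuming the conjectured hardness of sparse principal component analysis with a negative spike, we prove that no polynomial-time estimator improves the first result by a power of $k,$ provided that the parameters are polynomial in $k,$ $n\geq k^2,$ the factor lost is at least a power of $k,$ and $m\leq k^2$ or $\gamma\geq\sqrt K/k.$ In particular, under this hypothesis, the powers of $\gamma$ in the classical estimation and prediction bounds are the best possible in polynomial time, even for estimators with dense output. Under the subexponential form of the hypothesis, the exponent $k^2/K$ in the second result cannot be lowered by a power of $k$ either.

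\section{Introduction}

We write $\|\cdot\|_p$ for the $\ell_p$-norm and $I$ for an identity matrix. A vector is $k$-sparse if at most $k$ of its entries are nonzero, and $\sigma_k(x)_1$ is the $\ell_1$-distance from $x$ to the set of such vectors. Let $A\in\mathbb{R}^{m\times n}$ have columns $a_1,\dots,a_n$ with $\|a_j\|_2\leq 1.$ A signal $x$ is to be recovered from
$$ y=Ax+\theta,\qquad \theta\sim N(0,\sigma^2I). $$
For a matrix $M\in\mathbb{R}^{m\times q}$ and parameters $\tau,\mu\geq 0,$ consider the problems
\begin{equation}\label{DS} \min_z\{\|z\|_1:~\|M^T(Az-y)\|_\infty\leq\tau\} \end{equation}
and
\begin{equation}\label{LA} \min_z\{\|M^T(Az-y)\|_\infty:~\|z\|_1\leq\mu\}. \end{equation}
With $M=A,$ problem (\ref{DS}) is the Dantzig selector (DS) of Cand\`es and Tao \cite{CT07}. With $M=I$ and the $\ell_2$-norm in the objective, problem (\ref{LA}) would be the LASSO of Tibshirani \cite{T96}. Following Zhao and Li \cite{ZL17}, we use these two names for every choice of $M.$

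Zhao and Li proved stability bounds for such problems under the weak range space property (weak RSP) of $A^T,$ and they showed that the DS needs this property. Their coefficients are Robinson's constants, which depend on $M$ and are not estimated. This leaves two questions. How small can a good choice of $M$ make the stability coefficient? Can any tractable method make it smaller?

The usual measure for these coefficients is the restricted eigenvalue $\gamma$ of Bickel, Ritov and Tsybakov \cite{BRT09}. We use its strong form \cite{BLT18}, which requires $\|Ah\|_2\geq\gamma\|h\|_2$ whenever $\|h\|_1\leq\sqrt K\|h\|_2.$ If $x$ is $k$-sparse and $K\geq 64k,$ then with high probability the suitably tuned standard DS and LASSO return a point $x^*$ with
\begin{equation}\label{BRT}
\|x^*-x\|_2\lesssim\frac{\sigma\sqrt{k\log n}}{\gamma^2},\quad
\|x^*-x\|_1\lesssim\frac{\sigma k\sqrt{\log n}}{\gamma^2},\quad
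\|A(x^*-x)\|_2\lesssim\frac{\sigma\sqrt{k\log n}}{\gamma}.
\end{equation}
Least squares over all supports of size $k$ improves each of these bounds by the factor $\gamma,$ but it takes exponential time.

Some parts of this gap are understood. Pathak and Ma \cite{PM24} treated matrices of full column rank. They showed that LASSO can be suboptimal under every tuning, while thresholded least squares has the optimal dependence on the least singular value. Juditsky and Nemirovski \cite{JN11} optimized $M$ under a verifiable condition (see also \cite{JM14,JN26}). For an underdetermined matrix that is not nearly square, their condition forces $k=O(\sqrt m).$

On the negative side, Zhang, Wainwright and Jordan \cite{ZWJ14} showed under a worst-case complexity assumption that the factor $1/\gamma$ in the prediction bound is unavoidable for efficient estimators with $k$-sparse output. They later covered coordinate-separable $M$-estimators \cite{ZWJ17}. Related barriers with a restriction on the output are given in \cite{GVV24,LMW26}. For unrestricted output, Buhai, Ding and Tiegel \cite{BDT24} and Kelner, Koehler, Meka and Rohatgi \cite{KKMR24} deduced from the hardness of sparse principal component analysis (PCA) with a negative spike that some correlated Gaussian designs need nearly $k^2$ rows. Those designs have $\gamma^2$ of order $1/k$ at the population level, and too few rows for the restricted eigenvalue condition of $A$ itself to be guaranteed. To our knowledge, it has remained open whether the squared constant in the first two bounds of (\ref{BRT}) is needed in polynomial time, and whether the third bound can be improved by a dense estimator.

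We say that a method \emph{loses the factor} $L$ if its $\ell_2$-error is $L\sigma\sqrt k/\gamma$ up to constants and logarithms. The standard bound loses $1/\gamma.$ Our results, all for $K\geq 64k,$ are of three kinds.

(i) We compute in polynomial time a matrix $M$ for which (\ref{DS}) and (\ref{LA}) lose at most
$$ 1+\min\{1/\gamma,\sqrt{m/K}\}. $$
The actual bound (Theorem 3.4) is smaller when the columns of $A$ lie near a subspace of low dimension. The construction uses neither $k$ nor $K,$ and needs only a crude lower bound on $\gamma.$

(ii) With $n^{O(t)}$ columns in $M,$ where $t=\lceil 64k^2/K\rceil,$ the factor lost is a constant (Theorem 4.2). The case $t=1$ is essentially the method of \cite{JN11}.

(iii) Assume the sparse PCA hypothesis $H(\alpha)$ of Section 2.4, where $0\leq\alpha<1.$ Let the parameters be polynomial in $k,$ with $n\geq k^2.$ If
$$ L_\alpha=\min\{1/\gamma,~\sqrt{m/K},~k^{1-\alpha/2}/\sqrt K\} $$
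is at least $k^{\varepsilon}$ for a fixed $\varepsilon>0,$ then no estimator running in time $n^{O(k^\alpha)}$ can guarantee the error $k^{-\varepsilon}L_\alpha\sigma\sqrt k/\gamma$ (Theorem 5.3). Corresponding statements hold for the $\ell_1$-error and the prediction error. For $\alpha=0$ this matches (i) whenever $m\leq k^2$ or $\gamma\geq\sqrt K/k,$ and it shows that no power of $\gamma$ in (\ref{BRT}) can be lowered in polynomial time. For $\alpha>0$ it matches the exponent in (ii).

Results (i) and (ii) are unconditional. The hard matrices in (iii) satisfy the restricted eigenvalue condition, so without noise a linear program recovers every $k$-sparse vector from them. The computational difficulty is caused by the noise.

The matrix in (i) is a ridge-type transform of $A,$ as in the lava estimator \cite{CHL17} and in spectral deconfounding \cite{CBM20}; see \cite{KKMR23} for another treatment of outlying eigenvalues. Here the transform is built from a few columns, which is what preserves the restricted eigenvalue. They are selected by a determinant search in the spirit of \cite{AK08}. The proof of (iii) starts from the idea of regressing one coordinate of a PCA sample on the others \cite{BPP18,BDT24,KKMR24}. Rotating the samples is also a known device \cite{BB20}. The new step is a rotation that concentrates the response into far fewer rows, so that the number of rows, the restricted eigenvalue and the signal strength can be set separately.

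Section 2 collects definitions and basic facts. Results (i), (ii) and (iii) are proved in Sections 3, 4 and 5, respectively.

\section{Preliminaries}

\subsection{Notations}

For $S\subseteq\{1,\dots,n\},$ the complement of $S$ is $\overline S,$ the vector $h_S$ keeps the entries of $h$ in $S$ and has zeros elsewhere, and $A_S$ consists of the columns of $A$ indexed by $S.$ Logarithms are natural unless a base is shown. We always take $1\leq k\leq n.$ For $0\leq r\leq m,$ the Kolmogorov width of the columns of $A$ is
$$ d_r(A)=\min_{\dim V\leq r}~\max_{j}~\mathrm{dist}(a_j,V), $$
where $V$ ranges over subspaces of $\mathbb{R}^m$ and the distance is Euclidean. Thus $d_0(A)\leq 1,$ and $d_r(A)=0$ for $r=\mathrm{rank}(A).$

Running time counts operations on real numbers. Algorithms may draw Gaussian variables, and linear and convex quadratic programs are regarded as solvable in time polynomial in their size. We use the standard estimates
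\begin{equation}\label{chi}
\mathbb{P}(\chi^2_p>2p)\leq e^{-p/8},\quad
\mathbb{P}(\chi^2_p<p/2)\leq e^{-p/16},\quad
\mathbb{P}(\chi^2_p<3p/4)\leq e^{-p/64}.
\end{equation}

\subsection{Restricted eigenvalues and the range space of $A^T$}

\textbf{Definition 2.1.} Let $K\geq 1$ and $\gamma>0.$ The class $\mathcal{A}(m,n,K,\gamma)$ consists of the $m\times n$ matrices whose columns have length at most one and which satisfy
\begin{equation}\label{REC} \|Ah\|_2\geq\gamma\|h\|_2\quad\textrm{whenever}\quad\|h\|_1\leq\sqrt K\|h\|_2. \end{equation}

\vskip 0.07in

Coordinate vectors show that $\gamma\leq 1$ if the class is nonempty. For $K\geq 16k,$ the cone in (\ref{REC}) contains the cone used in \cite{BRT09}. For $K>4k,$ condition (\ref{REC}) implies the null space property of order $k,$ and hence the weak RSP of \cite{ZL17}. By considering separately the vectors inside and outside the cone, we see that
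\begin{equation}\label{W} \|h\|_2\leq\frac{\|h\|_1}{\sqrt K}+\frac{\|Ah\|_2}{\gamma}\qquad\textrm{for all } h\in\mathbb{R}^n. \end{equation}
The dual form of this inequality is a quantitative range space property.

\vskip 0.07in

\textbf{Lemma 2.2.} \emph{Let $A\in\mathcal{A}(m,n,K,\gamma).$ For every $v$ with $\|v\|_2\leq 1,$ there is a vector $u$ with $\|u\|_2\leq 1/\gamma$ and $\|A^Tu-v\|_\infty\leq 1/\sqrt K.$}

\vskip 0.07in

\emph{Proof.} The right-hand side of (\ref{W}) is the support function of the compact convex set $\{A^Tu+e:\|u\|_2\leq 1/\gamma,~\|e\|_\infty\leq 1/\sqrt K\}.$ The left-hand side is the support function of the Euclidean unit ball. So the first set contains the second. ~~$\Box$

\vskip 0.07in

For random matrices, we will verify (\ref{REC}) by the following result.

\vskip 0.07in

\textbf{Theorem 2.3.} (Raskutti, Wainwright and Yu \cite{RWY10}) \emph{There are absolute constants $c_1,c_2>0$ with the following property. If $X\in\mathbb{R}^{m\times n}$ has independent $N(0,\Sigma)$ rows and $\max_j\Sigma_{jj}\leq 1,$ then with probability at least $1-c_1e^{-c_2m},$}
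$$ \frac{\|Xh\|_2}{\sqrt m}\geq\frac14\|\Sigma^{1/2}h\|_2-9\sqrt{\frac{\log n}{m}}\,\|h\|_1\qquad\textrm{for all } h\in\mathbb{R}^n. $$

\subsection{Basic inequalities for DS and LASSO}

Every matrix $M$ constructed below has columns of length at most one. Given $\delta\in(0,1),$ we take
\begin{equation}\label{tau} \tau=\sigma\sqrt{2\log(2q/\delta)}, \end{equation}
so that $\|M^T\theta\|_\infty\leq\tau$ with probability at least $1-\delta.$ In (\ref{LA}) we always assume that $\mu\geq\|x\|_1.$ To treat the two problems together, put
\begin{equation}\label{omega}
\omega=\sigma_k(x)_1\ \textrm{ for (\ref{DS})},\qquad
\omega=\sigma_k(x)_1+\tfrac12(\mu-\|x\|_1)\ \textrm{ for (\ref{LA})}.
\end{equation}
The next lemma is standard.

\vskip 0.07in

\textbf{Lemma 2.4.} \emph{Suppose that $\|M^T\theta\|_\infty\leq\tau.$ Let $x^*$ be any optimal solution of (\ref{DS}) or (\ref{LA}), let $h=x^*-x,$ and let $S$ index the $k$ entries of $x$ of largest magnitude. Then}
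\begin{equation}\label{basic} \|M^TAh\|_\infty\leq 2\tau,\qquad \|h\|_1\leq 2\sqrt k\,\|h_S\|_2+2\omega. \end{equation}

\emph{Proof.} The point $x$ is feasible for either problem, so $\|M^T(Ax^*-y)\|_\infty\leq\tau$ in both cases. This gives the first inequality. Let $\Delta=0$ for (\ref{DS}) and $\Delta=\mu-\|x\|_1$ for (\ref{LA}). Then
$$ \|x\|_1+\Delta\geq\|x+h\|_1\geq\|x_S\|_1-\|h_S\|_1+\|h_{\overline S}\|_1-\|x_{\overline S}\|_1. $$
Hence $\|h_{\overline S}\|_1\leq\|h_S\|_1+2\omega,$ and the second inequality follows from $\|h_S\|_1\leq\sqrt k\|h_S\|_2.$ ~~$\Box$

\subsection{Sparse PCA with a negative spike}

Consider the problem of deciding whether independent samples in $\mathbb{R}^n$ come from
\begin{equation}\label{PCA} N(0,I)\qquad\textrm{or from}\qquad N\big(0,(I+ss^T)^{-1}\big)=N\Big(0,I-\frac{ss^T}{k+1}\Big), \end{equation}
where $s\in\{0,\pm1\}^n$ is unknown and has exactly $k$ nonzero entries. A test \emph{succeeds} if both of its error probabilities tend to zero as $k\to\infty,$ uniformly in $s.$ Here and in Section 5, all parameters are functions of $k$ that can be computed in time polynomial in $k.$

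\vskip 0.07in

\textbf{Definition 2.5.} (Hypothesis $H(\alpha),$ for $0\leq\alpha<1$) For every $\eta>0$ and every $n$ with $k^2\leq n\leq k^{O(1)},$ no test that runs in time $n^{O(k^\alpha)}$ succeeds on (\ref{PCA}) with at most $k^{2-\alpha-\eta}$ samples.

\vskip 0.07in

Thus $H(0)$ says that polynomial-time tests need nearly $k^2$ samples. It is a form of the assumption made in \cite{BDT24,KKMR24}, where low-degree lower bounds are proved in its support. The trade-off between time and samples for $\alpha>0$ is the one predicted by the low-degree analysis of \cite{DKWB21}. These hypotheses are conjectures. The reduction in \cite{BB20} from a variant of planted clique covers only weak negative spikes. Nothing in Sections 3 and 4 depends on them.

\section{Dantzig selector and LASSO of polynomial size}

One factor $1/\gamma$ in (\ref{BRT}) arises because the threshold $\tau$ is set by the lengths of the columns, which may be much larger than $\gamma.$ We shall shorten the columns while keeping the restricted eigenvalue. For $\lambda>0$ and $T\subseteq\{1,\dots,n\},$ let
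$$ P_T=(I+\lambda^{-1}A_TA_T^T)^{-1}. $$
This matrix is symmetric, with eigenvalues in $(0,1].$

\vskip 0.07in

\textbf{Algorithm 3.1.} Given $(A,\lambda),$ start with $T=\emptyset$ and repeat either of the following steps for as long as one is possible.

(a) Add to $T$ an index $j\notin T$ with $a_j^TP_Ta_j>2\lambda.$

(b) Delete from $T$ an index $j\in T$ with $a_j^TP_Ta_j<\lambda/4.$

\noindent Return the final set $T$ and the matrix $P=P_T.$

\vskip 0.07in

\textbf{Lemma 3.2.} \emph{Algorithm 3.1 stops after at most $3m\log(1+n/\lambda)$ steps. Its output satisfies $\|Pa_j\|_2^2\leq 2\lambda$ for all $j.$ Moreover, $|T|\leq 8r$ for every $r$ with $\lambda\geq 8d_r(A)^2.$}

\vskip 0.07in

\emph{Proof.} Let $\Phi(T)=2^{-|T|}\det(I+\lambda^{-1}A_TA_T^T).$ Adding $j$ multiplies the determinant by $1+a_j^TP_Ta_j/\lambda,$ and deleting $j$ multiplies it by $1-a_j^TP_Ta_j/\lambda.$ So every step multiplies $\Phi$ by more than $3/2.$ Since $\Phi(\emptyset)=1$ and $\Phi(T)\leq(1+n/\lambda)^m,$ the bound on the number of steps follows.

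At termination, $a_j^TPa_j\leq 2\lambda$ for $j\notin T.$ For $j\in T$ we have $a_j^TPa_j<\lambda,$ because the determinant remains positive when $j$ is deleted. Therefore $\|Pa_j\|_2^2\leq a_j^TPa_j\leq 2\lambda$ for all $j.$

Let $\xi_1\geq\xi_2\geq\cdots$ be the singular values of $A_T.$ Projecting the columns of $A_T$ onto an optimal subspace for $d_r(A)$ gives a matrix of rank at most $r.$ Hence $\sum_{i>r}\xi_i^2\leq|T|d_r(A)^2$ by the Eckart--Young theorem. As step (b) is impossible,
$$ \frac{|T|}{4}\leq\frac1\lambda\sum_{j\in T}a_j^TPa_j=\sum_i\frac{\xi_i^2}{\lambda+\xi_i^2}\leq r+\frac{|T|d_r(A)^2}{\lambda}\leq r+\frac{|T|}{8}. $$
Thus $|T|\leq 8r.$ ~~$\Box$

\vskip 0.07in

For $A\in\mathcal{A}(m,n,K,\gamma),$ define
\begin{equation}\label{LL} L(A)=\Big(1+\min_{0\leq r\leq m}\Big\{\frac rK+\frac{d_r(A)^2}{\gamma^2}\Big\}\Big)^{1/2}. \end{equation}
The choices $r=0$ and $r=m$ give
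\begin{equation}\label{Lb} L(A)\leq 1+\min\{1/\gamma,\sqrt{m/K}\}. \end{equation}
Because $T$ is small, inequality (\ref{W}) survives the transformation.

\vskip 0.07in

\textbf{Lemma 3.3.} \emph{Let $A\in\mathcal{A}(m,n,K,\gamma)$ and $\lambda\geq 8\gamma^2L(A)^2.$ Then the output of Algorithm 3.1 satisfies}
$$ \|h\|_2\leq\frac{\|h\|_1}{\sqrt K}+\frac{\sqrt3}{\gamma}\,(h^TA^TPAh)^{1/2}\qquad\textrm{for all } h\in\mathbb{R}^n. $$

\emph{Proof.} Let $r$ attain the minimum in (\ref{LL}). Then $\lambda\geq 8d_r(A)^2$ and $\lambda\geq 8\gamma^2(1+r/K).$ In particular $|T|\leq 8r$ by Lemma 3.2. Given $h,$ let $z\in\mathbb{R}^n$ be supported on $T,$ with entries $\lambda^{-1}A_T^TPAh$ there. Then $Az=(P^{-1}-I)PAh,$ so $A(h-z)=PAh.$ Consequently,
\begin{equation}\label{ridge}
\|A(h-z)\|_2^2+\lambda\|z\|_2^2=(PAh)^T(I+\lambda^{-1}A_TA_T^T)(PAh)=h^TA^TPAh.
\end{equation}
Apply (\ref{W}) to $h-z$ and use $\|z\|_1\leq\sqrt{8r}\|z\|_2.$ This yields
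$$ \|h\|_2\leq\|h-z\|_2+\|z\|_2\leq\frac{\|h\|_1}{\sqrt K}+\frac{\|A(h-z)\|_2}{\gamma}+\big(1+\sqrt{8r/K}\big)\|z\|_2. $$
The result now follows from the Cauchy--Schwarz inequality, (\ref{ridge}) and
$$ \frac1{\gamma^2}+\frac{(1+\sqrt{8r/K})^2}{\lambda}\leq\frac1{\gamma^2}+\frac{2(1+8r/K)}{8\gamma^2(1+r/K)}\leq\frac3{\gamma^2}. \qquad\Box $$

The right value of $\lambda$ depends on quantities that are hard to compute, so we use all scales together. Fix $\gamma_0\in(0,1].$ For every integer power $\lambda$ of $2$ in $[\gamma_0^2,32],$ let $P^{(\lambda)}$ be the matrix returned by Algorithm 3.1. Put
\begin{equation}\label{M1} M^{(\lambda)}=(2\lambda)^{-1/2}P^{(\lambda)}A, \end{equation}
and let $M$ be the matrix obtained by placing these blocks side by side. It has $q\leq n(6+2\log_2(1/\gamma_0))$ columns, each of length at most one by Lemma 3.2. It is computed from $(A,\gamma_0)$ in time polynomial in $m,$ $n$ and $\log(2/\gamma_0).$ The main result of this section is the following.

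\vskip 0.07in

\textbf{Theorem 3.4.} \emph{Let $A\in\mathcal{A}(m,n,K,\gamma),$ where $K\geq 64k$ and $\gamma\geq\gamma_0.$ Let $M$ be formed from the blocks (\ref{M1}), and let $\tau$ and $\omega$ be given by (\ref{tau}) and (\ref{omega}). With probability at least $1-\delta,$ for every signal $x,$ every optimal solution $x^*$ of (\ref{DS}), or of (\ref{LA}) with $\mu\geq\|x\|_1,$ satisfies}
$$ \|x^*-x\|_2\leq\frac{\omega}{\sqrt k}+136\,L(A)\frac{\sqrt k\,\tau}{\gamma},\qquad
\|x^*-x\|_1\leq 4\omega+272\,L(A)\frac{k\tau}{\gamma}. $$

\emph{Proof.} Assume that $\|M^T\theta\|_\infty\leq\tau,$ and write $h=x^*-x$ and $L=L(A).$ Taking $r=0$ in (\ref{LL}) shows that $8\gamma_0^2\leq 8\gamma^2L^2\leq 16.$ Hence one of the blocks has $8\gamma^2L^2\leq\lambda\leq 16\gamma^2L^2.$ For this block, (\ref{basic}) gives
$$ \frac{3}{\gamma^2}\,h^TA^TP^{(\lambda)}Ah=\frac{3\sqrt{2\lambda}}{\gamma^2}\,h^T(M^{(\lambda)})^TAh\leq\frac{6\sqrt{2\lambda}\,\tau}{\gamma^2}\|h\|_1\leq\rho\|h\|_1, $$
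where $\rho=34L\tau/\gamma.$ By Lemma 3.3, $K\geq 64k$ and the arithmetic-geometric mean inequality,
$$ \|h\|_2\leq\frac{\|h\|_1}{8\sqrt k}+\sqrt{\rho\|h\|_1}\leq\frac{\|h\|_1}{4\sqrt k}+2\sqrt k\rho. $$
Substituting $\|h\|_1\leq 2\sqrt k\|h\|_2+2\omega$ from (\ref{basic}), we obtain $\|h\|_2\leq\omega/\sqrt k+4\sqrt k\rho.$ Using (\ref{basic}) once more gives $\|h\|_1\leq 4\omega+8k\rho.$ ~~$\Box$

\vskip 0.07in

\textbf{Corollary 3.5.} \emph{In Theorem 3.4, the factor $L(A)$ is bounded independently of $\gamma$ in each of the following cases.}
(a) \emph{If $A$ has full column rank and least singular value $\gamma,$ then $K$ may be taken as large as we wish, and $L(A)\leq\sqrt2.$}
(b) \emph{If $K\geq m/B,$ then $L(A)\leq\sqrt{1+B}.$}
(c) \emph{If $A=F+A_0,$ where $\mathrm{rank}(F)\leq K$ and the columns of $A_0$ have length at most $B\gamma,$ then $L(A)\leq\sqrt{2+B^2}.$}

\vskip 0.07in

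To see this, take $r=\mathrm{rank}(A)$ in (\ref{LL}) for (a) and (b), and $r=\mathrm{rank}(F)$ for (c). Case (a) gives the rate of \cite{PM24} for sparse signals, up to the form of the logarithm. Cases (b) and (c) cover underdetermined matrices, with no requirement that $k=O(\sqrt m).$ The decomposition in (c) need not be known.

\vskip 0.07in

\textbf{Remark 3.6.} The choice $M=A$ does lose the factor $1/\gamma,$ even in case (a). Let $A^TA$ be block diagonal, with $2\times2$ blocks that have diagonal entries $1$ and off-diagonal entries $1-\gamma^2.$ Let $k$ be even, and let $x$ equal $\frac{\tau}{2\gamma^2}(1,-1)$ on $k/2$ blocks and zero elsewhere. Then $A^TAx=\gamma^2x.$ Whenever $\|A^T\theta\|_\infty\leq\tau/2,$ the standard DS returns zero, and its error is $\sqrt k\,\tau/(2\gamma^2).$

\section{Dantzig selector and LASSO with many constraints}

We now remove the factor $L(A)$ by allowing a polytope with more facets. Its normals are the vectors of Lemma 2.2, taken for a finite set of directions. Assume that $K\geq 64k,$ and put
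$$ t=\lceil 64k^2/K\rceil\leq k,\qquad \mathcal{N}=\Big\{\frac{z}{2\sqrt t}:~z\in\mathbb{Z}^n,~\|z\|_2^2\leq 4t\Big\}. $$

\textbf{Lemma 4.1.} \emph{The set $\mathcal{N}$ lies in the Euclidean unit ball and has at most $(2n+1)^{4t}$ elements. For every $h\in\mathbb{R}^n$ and every set $J$ of $t$ indices, some $v\in\mathcal{N}$ satisfies $v^Th\geq\|h_J\|_2/2.$}

\vskip 0.07in

\emph{Proof.} An integer vector with $\|z\|_2^2\leq 4t$ has $\|z\|_1\leq 4t.$ It is therefore a sum of $4t$ vectors, each of which is zero or a signed coordinate vector. This gives the count. If $h_J=0,$ take $v=0.$ Otherwise, round each entry of $h_J/\|h_J\|_2$ toward zero to a multiple of $1/(2\sqrt t).$ The result $v$ belongs to $\mathcal{N},$ is supported in $J,$ and is within distance $1/2$ of $h_J/\|h_J\|_2.$ Thus $v^Th=v^Th_J\geq\|h_J\|_2/2.$ ~~$\Box$

\vskip 0.07in

For each $v\in\mathcal{N},$ let $u_v$ solve the convex quadratic program
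\begin{equation}\label{M2} \min_u\{\|u\|_2^2:~\|A^Tu-v\|_\infty\leq 1/\sqrt K\}. \end{equation}
By Lemma 2.2, this program is feasible and $\|u_v\|_2\leq 1/\gamma.$ Let $M$ have the columns $u_v/\|u_v\|_2,$ with a zero column if $u_v=0.$ Constructing $M$ and solving (\ref{DS}) or (\ref{LA}) takes time $m^{O(1)}n^{O(t)}.$

\vskip 0.07in

\textbf{Theorem 4.2.} \emph{Let $A\in\mathcal{A}(m,n,K,\gamma)$ with $K\geq 64k.$ Let $M$ be formed from (\ref{M2}), let $\tau$ and $\omega$ be given by (\ref{tau}) and (\ref{omega}), and put $\Lambda=8\log(2n+1)+2\log(2/\delta).$ With probability at least $1-\delta,$ for every signal $x,$ every optimal solution $x^*$ of (\ref{DS}), or of (\ref{LA}) with $\mu\geq\|x\|_1,$ satisfies}
$$ \|x^*-x\|_2\leq\frac{5\omega}{\sqrt k}+\frac{24\,\sigma\sqrt{k\Lambda}}{\gamma},\qquad
\|x^*-x\|_1\leq 4\omega+\frac{16\,\sigma k\sqrt{\Lambda}}{\gamma}. $$

\emph{Proof.} Assume that $\|M^T\theta\|_\infty\leq\tau,$ and let $h=x^*-x.$ By (\ref{basic}), every $v\in\mathcal{N}$ satisfies
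$$ v^Th\leq u_v^TAh+\frac{\|h\|_1}{\sqrt K}\leq\frac{2\tau}{\gamma}+\frac{\|h\|_1}{\sqrt K}. $$
Let $J$ and $S'$ index the $t$ and the $k$ entries of $h$ of largest magnitude, respectively. Lemma 4.1 gives $\|h_J\|_2\leq 4\tau/\gamma+2\|h\|_1/\sqrt K.$ It also gives $\tau\leq\sigma\sqrt{t\Lambda}.$ Since $t\leq k$ and $tK\geq 64k^2,$
\begin{equation}\label{top} \|h_{S'}\|_2\leq\sqrt{k/t}\,\|h_J\|_2\leq\frac{4\sigma\sqrt{k\Lambda}}{\gamma}+\frac{\|h\|_1}{4\sqrt k}. \end{equation}
By (\ref{basic}), $\|h\|_1\leq 2\sqrt k\|h_{S'}\|_2+2\omega.$ Together with (\ref{top}), this proves the bound on $\|h\|_1.$ The entries of $h$ outside $S'$ have magnitude at most $\|h\|_1/k,$ so their $\ell_2$-norm is at most $\|h\|_1/\sqrt k.$ Therefore
$$ \|h\|_2\leq\frac{4\sigma\sqrt{k\Lambda}}{\gamma}+\frac{5\|h\|_1}{4\sqrt k}, $$
and the bound on $\|h\|_2$ follows. ~~$\Box$

\section{The computational barrier}

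We now turn samples from (\ref{PCA}) into a recovery problem whose matrix belongs to $\mathcal{A}(m,n,K,\gamma).$ The intermediate object is the following Gaussian model. For a unit vector $v\in\mathbb{R}^n$ and numbers $c,\nu>0,$ let $\mathcal{G}(m_0,c,\nu,v)$ be the law of the pair $(X,y)$ given by
$$ y\sim N(0,I)\textrm{ in }\mathbb{R}^{m_0},\qquad X=c\,yv^T+E, $$
where $E$ is independent of $y$ and has independent $N(0,I-(1-\nu)vv^T)$ rows. Put $\gamma_1^2=c^2+\nu.$ The rows of $X$ are independent with covariance
$$ \Sigma=I-(1-\gamma_1^2)vv^T, $$
and the covariance between a row of $X$ and the corresponding entry of $y$ is $cv.$ Gaussian conditioning therefore gives
\begin{equation}\label{reg} y=\frac{c}{\gamma_1^2}Xv+\the\theta,\qquad \theta\sim N\Big(0,\frac{\nu}{\gamma_1^2}I\Big)\textrm{ independent of } X. \end{equation}

A \emph{guess} is a vector $g\in\{0,\pm1\}^n$ with exactly $\ell$ nonzero entries. It is \emph{correct} if it agrees with $s$ on its support. We shall require that
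\begin{equation}\label{par}
1\leq\ell\leq\frac k2,\qquad 1\leq m_0<N,\qquad \frac2k\leq\nu\leq\frac12,\qquad c^2\leq\frac{N\ell}{64\,k\,m_0}.
\end{equation}

\textbf{Lemma 5.1.} \emph{Under (\ref{par}), there is a polynomial-time procedure that maps $N$ samples and a guess $g$ to a pair $(X,y),$ with the following property. If the samples come from the second law in (\ref{PCA}) and $g$ is correct, then the law of $(X,y)$ is within total variation distance $2e^{-m_0/16}$ of $\mathcal{G}(m_0,c,\nu,v),$ where $v=(g-s)/\sqrt{k-\ell}.$}

\vskip 0.07in

\emph{Proof.} Arrange the samples as the rows of $Z_0\in\mathbb{R}^{N\times n}.$ Let $J$ be the support of $g,$ and put $b=Z_0g/\sqrt\ell.$ Form $Z$ from $Z_0$ by replacing the columns in $J$ with fresh standard Gaussian columns. Define
$$ k'=k-\ell,\quad \nu_0=\frac1{k'+1},\quad \beta=\frac{\sqrt{\ell k'}}{k'+1},\quad p=\frac{\nu-\nu_0}{1-\nu_0},\quad \zeta=\frac{c}{\beta\sqrt{1-p}}. $$
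By (\ref{par}), $0\leq p\leq 1/2.$ Since $\beta^2\geq\ell/(4k),$ we also have $\zeta^2\leq 8kc^2/\ell\leq N/(8m_0).$

Draw $y\sim N(0,I)$ in $\mathbb{R}^{m_0}.$ If $\zeta\|y\|_2>\|b\|_2,$ return $(0,y).$ Otherwise, compute an orthogonal matrix (a Householder reflection or the identity) that maps $b$ to
$$ \Big(\zeta y^T,~\sqrt{\|b\|_2^2-\zeta^2\|y\|_2^2},~0,\dots,0\Big)^T\in\mathbb{R}^N. $$
Let $U$ consist of its first $m_0$ rows, so that $UU^T=I$ and $Ub=\zeta y.$ Return $y$ and
$$ X=\sqrt{1-p}\,UZ+\sqrt p\,G, $$
where $G$ is a fresh standard Gaussian matrix.

Suppose now that the samples are spiked and $g$ is correct, and put $s'=s-g.$ A row $z$ of $Z_0$ has density proportional to
$$ \exp\big(-\tfrac12\|z\|_2^2-\tfrac12(g^Tz+s'^Tz)^2\big). $$
Conditionally on the entries in $J,$ the remaining entries are Gaussian with inverse covariance $I+s's'^T$ and mean $-(g^Tz)s'/(k'+1),$ both restricted to $\overline J.$ Since $v=-s'/\sqrt{k'}$ vanishes on $J,$ it follows that
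$$ Z=\beta\,bv^T+E_0, $$
where $E_0$ is independent of $(b,y)$ and has independent $N(0,I-(1-\nu_0)vv^T)$ rows. On the event $\zeta\|y\|_2\leq\|b\|_2,$ we thus have
$$ X=c\,yv^T+\sqrt{1-p}\,UE_0+\sqrt p\,G. $$
The matrix $U$ is a function of $(b,y)$ and has orthonormal rows. So, conditionally on $(b,y),$ the matrix $X-c\,yv^T$ has independent centered Gaussian rows with covariance
$$ I-(1-p)(1-\nu_0)vv^T=I-(1-\nu)vv^T. $$
This is the conditional law prescribed by $\mathcal{G}(m_0,c,\nu,v).$

It remains to bound the probability of the complementary event. The entries of $b$ are independent centered Gaussians with variance $1-\ell/(k+1)\geq 1/2.$ By (\ref{chi}), we have $\|y\|_2^2\leq 2m_0$ and $\|b\|_2^2\geq N/4$ except with probability at most $2e^{-m_0/16}.$ These two inequalities imply $\zeta\|y\|_2\leq\|b\|_2.$ ~~$\Box$

\vskip 0.07in

\textbf{Lemma 5.2.} \emph{Assume $H(\alpha),$ and let $\ell=\lceil k^\alpha\rceil$ and $k^2\leq n\leq k^{O(1)}.$ Suppose that (\ref{par}) holds for large $k,$ that $m_0\to\infty,$ and that $N=O(k^{2-\alpha-\eta})$ for some $\eta>0.$ Then no algorithm running in time $n^{O(\ell)}$ has the following property for all large $k$: for every unit vector $v$ with exactly $k-\ell$ nonzero entries, all of the same magnitude, it maps a sample of $\mathcal{G}(m_0,c,\nu,v)$ to a vector $w$ such that $\|w-v\|_2\leq 1/2$ with probability at least $1/2.$}

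\vskip 0.07in

\emph{Proof.} Suppose that such an algorithm exists. Take $R=\lceil\log k\rceil$ batches of $N$ samples from (\ref{PCA}), and $k$ further samples for validation. For each batch and each of the at most $(2n)^\ell$ guesses, apply Lemma 5.1 and then run the algorithm, stopping it if it exceeds its time bound. Set the entries of the output on the support of the guess to zero. If the result is nonzero, normalize it to a unit vector $\widehat w.$ Declare that a spike is present if, for some $\widehat w,$ the mean of $(\widehat w^Tz)^2$ over the validation samples $z$ is less than $3/4.$

Under the first law in (\ref{PCA}), the test errs with probability at most $R(2n)^\ell e^{-k/64}$ by (\ref{chi}). This tends to zero because $\alpha<1.$

Under the second law, fix a correct guess. For large $k,$ each batch independently produces a vector within $1/2$ of $v$ with probability at least $1/3.$ So some batch does so with probability tending to one. Setting the guessed entries to zero does not increase the distance to $v.$ Hence the corresponding $\widehat w$ satisfies $(v^T\widehat w)^2\geq 3/4,$ and the variance of $\widehat w^Tz$ is
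$$ 1-\frac{(s^T\widehat w)^2}{k+1}=1-\frac{(k-\ell)(v^T\widehat w)^2}{k+1}\leq\frac12 $$
for large $k.$ The spike is therefore detected with probability tending to one.

This test runs in time $n^{O(k^\alpha)}.$ It uses $RN+k$ samples, which is at most $k^{2-\alpha-\eta'}$ for some $\eta'>0$ and all large $k.$ This contradicts $H(\alpha).$ ~~$\Box$

\vskip 0.07in

In the main result of this section, the estimator may be randomized, may know $(k,K,\gamma,\sigma)$ as well as $(A,y),$ and may return any vector $\widehat x\in\mathbb{R}^n.$

\vskip 0.07in

\textbf{Theorem 5.3.} \emph{Assume $H(\alpha)$ for some $\alpha\in[0,1),$ and fix $\varepsilon>0.$ Let $m,n,K$ and $1/\gamma$ be bounded by polynomials in $k,$ with $n\geq k^2$ and $K\geq 64k.$ Suppose that}
$$ L_\alpha:=\min\{1/\gamma,~\sqrt{m/K},~k^{1-\alpha/2}/\sqrt K\}\geq k^\varepsilon, $$
\emph{and put $\varrho=k^{-\varepsilon}L_\alpha\,\sigma\sqrt k/\gamma.$ Consider any one of the three bounds}
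\begin{equation}\label{three} \|\widehat x-x\|_2\leq\varrho,\qquad \|\widehat x-x\|_1\leq\sqrt k\,\varrho,\qquad \|A(\widehat x-x)\|_2\leq\gamma\varrho. \end{equation}
\emph{No estimator running in time $n^{O(k^\alpha)}$ satisfies this bound with probability at least $2/3$ for all large $k,$ all $A\in\mathcal{A}(m,n,K,\gamma),$ all $k$-sparse $x$ and all $\sigma>0.$}

\vskip 0.07in

\emph{Proof.} Suppose that such an estimator exists. All inequalities below are for large $k.$ Put
$$ \eta=\varepsilon/2,\quad \ell=\lceil k^\alpha\rceil,\quad N=\lfloor k^{2-\alpha-\eta}\rfloor+1,\quad m_0=\min\{m,N-1\}, $$
$$ \gamma_1=\max\Big\{16\gamma,~72\sqrt{\frac{K\log n}{m_0}}\Big\},\qquad c^2=\frac{N\ell}{64\,k\,m_0},\qquad \nu=\gamma_1^2-c^2. $$
We first check (\ref{par}). The assumption on $L_\alpha$ gives $m\geq Kk^{2\varepsilon}$ and $k^{2-\alpha}\geq Kk^{2\varepsilon}.$ Hence $k\leq m_0\leq k^2$ and $k^{2-\eta}\leq N\ell\leq k^2.$ We also have $\sqrt{m_0/K}\geq\frac12k^{-\eta/2}L_\alpha$ and $\gamma\leq 1/L_\alpha,$ so
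\begin{equation}\label{g1} \gamma_1\leq\frac{144\,k^{\eta/2}\sqrt{\log n}}{L_\alpha}\longrightarrow 0. \end{equation}
Next, $c^2\leq k/(64m_0)\leq\gamma_1^2/2.$ It follows that
$$ \frac12\geq\nu\geq\frac{\gamma_1^2}{2}\geq\frac{K}{m_0}\geq\frac2k. $$
Thus (\ref{par}) holds, and so do the other assumptions of Lemma 5.2 on the parameters.

Let $v$ be as in Lemma 5.2, and let $(X,y)$ be a sample of $\mathcal{G}(m_0,c,\nu,v).$ Define
$$ A=\frac{8\gamma}{\gamma_1\sqrt{m_0}}\,X,\qquad a=\frac{c\sqrt{m_0}}{8\gamma\gamma_1},\qquad x=av,\qquad \sigma=\frac{\sqrt\nu}{\gamma_1}\leq 1. $$
The numbers $a$ and $\sigma$ do not depend on $v.$ By (\ref{reg}), $y=Ax+\theta,$ where $\theta\sim N(0,\sigma^2I)$ is independent of $A.$ If $m>m_0,$ append $m-m_0$ zero rows to $A,$ and append as many independent $N(0,\sigma^2)$ entries to $y.$

We claim that $A\in\mathcal{A}(m,n,K,\gamma)$ with probability tending to one, uniformly in $v.$ The eigenvalues of $\Sigma$ are $\gamma_1^2$ and $1.$ Since $8\gamma/\gamma_1\leq 1/2,$ estimate (\ref{chi}) shows that all columns of $A$ have length at most one, except with probability at most $ne^{-m_0/8}.$ By Theorem 2.3, with probability tending to one, every $h$ with $\|h\|_1\leq\sqrt K\|h\|_2$ satisfies
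$$ \frac{\|Xh\|_2}{\sqrt{m_0}}\geq\Big(\frac{\gamma_1}{4}-9\sqrt{\frac{K\log n}{m_0}}\Big)\|h\|_2\geq\frac{\gamma_1}{8}\|h\|_2. $$
This is (\ref{REC}) for $A,$ and the claim follows. So the estimator satisfies its bound in (\ref{three}) with probability at least $2/3-o(1).$ Moreover, by (\ref{g1}),
$$ a=\frac{\sqrt{N\ell/k}}{64\,\gamma\gamma_1}\geq\frac{k^{-\varepsilon/2}L_\alpha\sqrt k}{9216\,\gamma\sqrt{\log n}},\qquad\textrm{so that}\qquad\frac{\varrho}{a}\longrightarrow 0. $$

It remains to turn $\widehat x$ into a vector $w$ with $\|w-v\|_2\leq 1/2.$ For the first bound in (\ref{three}), take $w=\widehat x/a.$

For the second bound, clip the entries of $\widehat x/a$ to the interval $[-1/\sqrt{k-\ell},1/\sqrt{k-\ell}].$ This moves no entry away from the corresponding entry of $v.$ The resulting vector $w$ satisfies
$$ \|w-v\|_2^2\leq\|w-v\|_\infty\|w-v\|_1\leq\frac{2}{\sqrt{k-\ell}}\cdot\frac{\sqrt k\,\varrho}{a}\longrightarrow 0. $$

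For the third bound, let $w$ minimize $\|A(w-\widehat x/a)\|_2$ subject to $\|w\|_1\leq\sqrt{k-\ell},$ to within an additive error $\gamma/8.$ The point $v$ is feasible, so $\|A(w-v)\|_2\leq\gamma/8+2\gamma\varrho/a.$ Since $\|w\|_1\leq\|v\|_1$ and $v$ is $k$-sparse, the computation in Lemma 2.4 gives $\|w-v\|_1\leq 2\sqrt k\|w-v\|_2.$ Hence (\ref{REC}) applies, and $\|w-v\|_2\leq 1/8+2\varrho/a.$

In each case we have obtained an algorithm of the kind excluded by Lemma 5.2. ~~$\Box$

\vskip 0.07in

\textbf{Corollary 5.4.} \emph{Assume $H(0).$ Fix $0<\varepsilon\leq\kappa<1/2,$ and let $\gamma=k^{-\kappa},$ $K=64k,$ $m=\lceil 64k^{1+2\kappa}\rceil$ and $n=k^2.$ In the sense of Theorem 5.3, no polynomial-time estimator guarantees any one of}
$$ \|\widehat x-x\|_2\leq k^{-\varepsilon}\frac{\sigma\sqrt k}{\gamma^2},\qquad
\|\widehat x-x\|_1\leq k^{-\varepsilon}\frac{\sigma k}{\gamma^2},\qquad
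\|A(\widehat x-x)\|_2\leq k^{-\varepsilon}\frac{\sigma\sqrt k}{\gamma}. $$
\emph{In particular, no exponent of $1/\gamma$ in (\ref{BRT}) can be lowered in polynomial time, even at the cost of a fixed power of $\log n.$}

\vskip 0.07in

\emph{Proof.} For these parameters, $L_0=1/\gamma$ when $k$ is large. Lowering an exponent by $\varepsilon'>0$ would gain the factor $k^{-\kappa\varepsilon'},$ which outweighs every fixed power of $\log n.$ ~~$\Box$

\vskip 0.07in

\textbf{Corollary 5.5.} \emph{Let $m,n,K$ and $1/\gamma$ be bounded by polynomials in $k,$ with $n\geq k^2$ and $K\geq 64k.$ Suppose that $L:=\min\{1/\gamma,\sqrt{m/K}\}\geq k^{\varepsilon_0}$ for some fixed $\varepsilon_0>0.$ Consider $\ell_2$-error guarantees in the sense of Theorem 5.3.}

(i) \emph{The error $O(L\sigma\sqrt{k\log n}/\gamma)$ is attained in polynomial time. If $H(0)$ holds, and $m\leq k^2$ or $\gamma\geq\sqrt K/k,$ then the error $k^{-\varepsilon}L\sigma\sqrt k/\gamma$ is not attained in polynomial time for any fixed $\varepsilon>0.$}

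(ii) \emph{Let $K=64k^{2-\alpha_0}$ with $0<\alpha_0\leq 1.$ The error $O(\sigma\sqrt{k\log n}/\gamma)$ is attained in time $n^{O(k^{\alpha_0})}.$ If $H(\alpha)$ holds for some $\alpha<\alpha_0,$ then it is not attained in time $n^{O(k^\alpha)}.$}

\vskip 0.07in

\emph{Proof.} The upper bounds are Theorem 3.4 with $\gamma_0=\gamma,$ combined with (\ref{Lb}), and Theorem 4.2. In (i), either extra condition gives $L\leq k/\sqrt K.$ So $L_0=L,$ and we apply Theorem 5.3 with $\min\{\varepsilon,\varepsilon_0\}.$ In (ii), $L_\alpha=\min\{L,k^{(\alpha_0-\alpha)/2}/8\}\geq k^{2\varepsilon}$ for some $\varepsilon>0$ and all large $k.$ Theorem 5.3 then excludes even the error $k^{\varepsilon}\sigma\sqrt k/\gamma.$ ~~$\Box$

\vskip 0.07in

Lemma 5.2 also bounds the number of rows that a Gaussian design needs. If the spectrum of its covariance $\Sigma$ lies in $[\gamma^2,1],$ then LASSO achieves $\|\Sigma^{1/2}(\widehat x-x)\|_2\leq\sigma/2$ with $O(k\log n/\gamma^2)$ rows \cite{BRT09,RWY10}. The lower bounds of \cite{BDT24,KKMR24} match this when $\gamma^2$ is of order $1/k.$ The next result covers all larger values of $\gamma.$

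\vskip 0.07in

\textbf{Corollary 5.6.} \emph{Assume $H(0).$ Let $0<\varepsilon<1,$ $k^2\leq n\leq k^{O(1)},$ $4/k\leq\gamma^2\leq 1$ and $m=\lfloor k^{1-\varepsilon}/\gamma^2\rfloor.$ Let $X\in\mathbb{R}^{m\times n}$ have independent $N(0,\Sigma)$ rows with $\Sigma$ unknown, and let $y=Xx+\theta$ with independent noise $\theta\sim N(0,\sigma^2I).$ No polynomial-time estimator achieves $\|\Sigma^{1/2}(\widehat x-x)\|_2\leq\sigma/2$ with probability at least $2/3$ for all large $k,$ all $\Sigma$ with spectrum in $[\gamma^2,1],$ all $k$-sparse $x$ and all $\sigma>0.$}

\vskip 0.07in

\emph{Proof.} Take $\ell=1,$ $m_0=m,$ $N=\lceil 32k^{2-\varepsilon}\rceil$ and $c^2=\nu=\gamma^2/2.$ Then (\ref{par}) holds and $\gamma_1=\gamma.$ By (\ref{reg}), a sample of $\mathcal{G}(m,c,\nu,v)$ is an instance of the stated problem with $\sigma^2=1/2$ and $x=(\sigma/\gamma)v.$ The stated accuracy implies $\|\widehat x-x\|_2\leq\sigma/(2\gamma).$ So $w=\gamma\widehat x/\sigma$ would be within $1/2$ of $v,$ contrary to Lemma 5.2. ~~$\Box$

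\section{Conclusions}

Under the strong restricted eigenvalue condition of order $K\geq 64k,$ the free matrix $M$ in the general DS and LASSO can be used to reduce their stability coefficient. A determinant search replaces the factor $1/\gamma$ lost by the standard bound with at most $1+\min\{1/\gamma,\sqrt{m/K}\}.$ A polytope with $n^{O(\lceil k^2/K\rceil)}$ facets removes the factor. If sparse PCA with a negative spike is as hard as conjectured, then in the ranges of Corollary 5.5 no estimator improves either statement by a power of $k,$ and the powers of $\gamma$ in the classical bounds are a limit on all polynomial-time methods.

Two matters remain open. The lower bounds rest on $H(\alpha),$ and we do not know how to derive them from planted clique or from a worst-case assumption. Also, when $K<64k^2,$ $m>k^2$ and $\gamma<\sqrt K/k$ hold together, our polynomial-time upper and lower bounds do not match in general.

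\baselineskip 0.18in
\end{document}
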